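# Incremental Secret Key Agreement When the Compromised Keys Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of users hold independent keys, each shared by a subset of the group, and all of them want a common secret key. A wiretapper has learned one set of these keys from a known family, but the users do not know which. Suppose that this makes the secrecy capacity zero, and that a fresh key between two given users makes it positive. We show that the initial growth rate of the capacity, per bit of fresh key, lies between $1/(9\ell)$ and $1/\ell$. Here $\ell$ is the length of the longest chain of nested cuts, each of which the wiretapper may know in full. The constant does not depend on the number of users or of wiretap sets. For linear schemes the growth rate is exactly $1/r$, where $r$ is the rank of the same family of cuts. In particular, there are $m$-user networks of pairwise keys in which quadratic public messages beat every linear scheme by a factor of at least $(m-2)/9$. The chain bounds extend to a fresh key shared by any set $S$, with a factor $|S|-1$ lost on each side, provided that no wiretap set splits the users into more than two components.

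## I. Introduction

In multiterminal secret key agreement [1], users with correlated private observations talk over a public channel until they share a key that a wiretapper cannot learn. The largest rate of such a key is the *secrecy capacity*. If the wiretapper only hears the discussion, the capacity of a source $\mathsf Z_V=(\mathsf Z_i\mid i\in V)$ is [1], [2]

$$\min_{\mathcal P}\ \frac{\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_V)}{|\mathcal P|-1},\tag{1.1}$$

where $\mathcal P$ ranges over the partitions of $V$ into at least two blocks.

Chan, Al-Bashabsheh and Zhou [3] asked how this quantity responds when common randomness is given to, or taken from, a non-empty subset $S$ of users. They showed that the *growth rate* per added bit is

$$\min_{\mathcal P\text{ attaining (1.1)}}\ \frac{|\{C\in\mathcal P\mid C\cap S\ne\emptyset\}|-1}{|\mathcal P|-1}.\tag{1.2}$$

One reason to issue a fresh key is that old keys have leaked. Consider a *hypergraphical source*, which consists of independent keys shared by subsets of users. If the users know which keys leaked, it is optimal to discard those keys and use a linear scheme [4]. When the remaining keys split the users into two connected parts, (1.2) gives growth rate $1$ for a fresh key that joins the parts.

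In this work the users know only a family of candidates for the leaked set, and a single key must be secret for every candidate. Call a cut *exposed* if some candidate contains all the keys across it. Suppose that exposed cuts exist, so that the capacity is zero, and that two users separated by every exposed cut receive a fresh key. We prove that

$$\frac1{9\ell}\le\text{growth rate}\le\frac1\ell,\qquad\text{growth rate of linear schemes}=\frac1r,$$

where $\ell$ is the length of the longest chain of exposed cuts and $r$ is their rank. Nested cuts must therefore divide the fresh key among themselves. Any number of pairwise crossing cuts can use the same fresh key at a constant loss, and linear schemes cannot achieve this.

Unknown wiretap sets are standard in secure network coding [5]. For directed networks without public discussion, Cui, Ho and Kliewer [6] showed that not knowing the set can lower the capacity. That problem contains general network coding [7], for which linear codes are insufficient [8]. Those constructions limit who can talk to whom, so they do not directly apply when discussion is free. The closest model to ours is that of Ando et al. [9], who add a family of wiretap sets to a pairwise independent network [10]. They study one-shot feasibility and its relation to secure network coding. We study the rate.

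Our scheme is built from known operations: multiplication of additively shared values [11], cancelling masks [12], public selection of favourable samples [13], and Körner–Marton coding of a sum [14]. The new step is to combine them so that one fresh key serves many cuts at once. The converse follows the method of tracking a quantity that discussion cannot increase [15].

## II. Motivation

Place four users $u,x,v,x'$ around a square, with a long key on each side. Wiretapper 1 knows the keys on $xv$ and $x'u$. Wiretapper 2 knows those on $ux$ and $vx'$. One of the two is present. Either of them disconnects the square, so the capacity is zero.

Now give a short fresh key to $u$ and $v$. The users can spend one fresh bit on a key secret from wiretapper 1, spend another on a key secret from wiretapper 2, and add the two keys. This gives rate $1/2$, which turns out to be the best linear rate.

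To do better, take bits $a_1,b_1,a_2,b_2$ from the sides $ux$, $vx'$, $ux'$, $vx$ respectively. Take masks $\alpha_1,\beta_1,\alpha_2,\beta_2$ from the same sides. Working modulo 2, the users announce

$$\begin{aligned}
u&:\ a_1a_2+\alpha_1+\alpha_2, &\qquad x&:\ a_1b_2+\alpha_1+\beta_2,\\
x'&:\ b_1a_2+\beta_1+\alpha_2, & v&:\ b_1b_2+\beta_1+\beta_2.
\end{aligned}\tag{2.1}$$

The messages add up to $d_1d_2$, where $d_j:=a_j+b_j$. The users keep the trial if this sum is zero. A kept trial has $(d_1,d_2)$ uniform on $\{00,10,01\}$, and it has used no fresh key. If $d_2=0$, the messages hide $a_1$ from wiretapper 1. If $d_1=0$, they hide $a_2$ from wiretapper 2. So in a trial of type $00$, all four users know $a_1+a_2$ and neither wiretapper does.

The fresh key is used to find the trials of type $00$. These are the trials in which the bit $a_1+a_2$ of user $u$ equals the bit $b_1+b_2$ of user $v$. For $N$ kept trials, an encrypted comparison costs about $Nh(1/3)\approx0.918N$ fresh bits, where $h$ is the binary entropy function. It yields about $N/3$ key bits.

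In the other $2N/3$ trials, $u$ and $v$ now both know $a_1+a_2$, and each wiretapper misses half of these bits. Hashing gives $N/3$ bits that are as good as fresh, and hence $N/6$ further key bits. *The rate is $1/(2h(1/3))>0.544$.*

The gain here is small. It grows in proportion to the number of wiretappers when their cuts cross pairwise.

## III. Problem formulation

Let $V$ be a set of $m\ge2$ users. Let $E$ be a finite collection of non-empty subsets of $V$, called *edges*, with weights $w_e>0$. Repeated edges are allowed. At block length $n$, the users in $e$ share a uniform string $\mathsf X_e$ of $\lfloor nw_e\rfloor$ bits. Each user may also generate finite-valued private randomness. All these variables are independent. Logarithms are to base 2.

A non-empty family $\mathcal W$ of subsets of $E$ lists the possible *wiretap sets*. We write $\mathsf X_W:=(\mathsf X_e\mid e\in W)$.

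As in [3], we increment the source on a non-empty set $S\subseteq V$. The users in $S$ receive an independent uniform string $\mathsf Y$ of $\lfloor n\epsilon\rfloor$ bits, the *fresh key*, which belongs to no wiretap set.

The users take turns sending finitely many public messages. Each message is a function of the sender's variables and the earlier messages. Let $\mathsf F$ be the whole discussion. Every user then computes an output in a finite set $K$, and the key $\mathsf K$ is the output of a designated user. We require that all outputs agree with probability tending to one, and that

$$\log|K|-H(\mathsf K\mid\mathsf F,\mathsf X_W)\to0\qquad\text{for every }W\in\mathcal W.\tag{3.1}$$

The capacity $C(\epsilon)$ is the supremum of $\liminf_n\frac1n\log|K|$ over such schemes.

**Definition 3.1.** A set of users *crosses* $B\subseteq V$ if it meets both $B$ and $V\setminus B$. A non-empty proper subset $B$ of $V$ is *exposed* if some $W\in\mathcal W$ contains every edge of $E$ that crosses $B$. The *depth* $\ell$ is the largest length of a chain $B_1\subsetneq\dots\subsetneq B_\ell$ of exposed sets.

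**Definition 3.2.** When $C(0)=0$, the *growth rate* is

$$\rho_S:=\lim_{\epsilon\downarrow0}C(\epsilon)/\epsilon .$$

The limit exists because $C(\epsilon)/\epsilon$ is non-increasing. Indeed, running a scheme at block length $\lfloor\theta n\rfloor$ shows that $C(\theta\epsilon)\ge\theta C(\epsilon)$ for $0<\theta<1$.

**Definition 3.3.** In a *linear scheme* over a finite field $\mathbb F$, a key of weight $w$ is supplied as $\lfloor nw/\log|\mathbb F|\rfloor$ uniform symbols, and private randomness is a uniform vector. Every message and output is an affine vector-valued function of the user's variables. Its coefficients may depend arbitrarily on the earlier messages. The growth rate of such schemes is denoted by $\rho_S^{\mathbb F}$.

## IV. Main results

We first record when a fresh key is needed and when it helps.

**Proposition 4.1.** *$C(0)=0$ iff there is an exposed set. In that case, $\rho_S>0$ iff $S$ crosses every exposed set.*

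*Proof.* See Appendix A. ∎

The main result determines the growth rate of a pair to within an absolute constant.

**Theorem 4.1.** *Suppose that there is an exposed set and that $S$ crosses every exposed set. If $|S|=2$, then*

$$\frac1{9\ell}\le\rho_S\le\frac1\ell.\tag{4.1}$$

*For $S$ of any size, if the hypergraph $(V,E\setminus W)$ has at most two components for every $W\in\mathcal W$, then*

$$\frac1{9(|S|-1)\ell}\le\rho_S\le\frac{|S|-1}\ell.\tag{4.2}$$

*In both cases the same bounds hold for $C(\epsilon)/\epsilon$ at all sufficiently small $\epsilon>0$.*

*Proof.* See Appendix B. ∎

The proof rests on two lemmas. The first says that the ratio in (1.2) remains an upper bound for the partition formed by a chain of exposed sets. This holds even though the sets may be exposed to different wiretappers.

**Lemma 4.1.** *Let $B_1\subsetneq\dots\subsetneq B_k$ be exposed, and put $B_0:=\emptyset$ and $B_{k+1}:=V$. If $S$ meets exactly $s$ of the layers $B_{j+1}\setminus B_j$, $0\le j\le k$, then $C(\epsilon)\le(s-1)\epsilon/k$ for every $\epsilon\ge0$.*

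*Proof.* See Appendix A. ∎

The second says that $L$ fresh bits can supply $L/9$ secret bits across each of $k$ crossing cuts, however large $k$ is.

**Lemma 4.2.** *Let $B_1,\dots,B_k\subseteq V$ each contain $v$ but not $u$, with none contained in another. Suppose that the users outside $B_j$ share a bit string $\mathsf G_j$, the users in $B_j$ share a bit string $\mathsf G_j'$, and $u,v$ share a string $\mathsf Y$ of $L$ bits. Let all these strings be uniform and independent.*

*There is a constant $c=c(k)$ with the following property. If every $\mathsf G_j$ and $\mathsf G_j'$ has at least $cL$ bits, then a discussion $\mathsf F'$ depending only on these strings and $\mathsf Y$ yields keys $\mathsf K_1,\dots,\mathsf K_k$ of $\lfloor L/9\rfloor$ bits each such that, as $L\to\infty$:*

*(a) $\mathsf K_j$ is a function of $(\mathsf G_j,\mathsf F')$, and every user recovers it with probability $1-o(1)$;*

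*(b) $H\big(\mathsf K_j\mid\mathsf F',(\mathsf G_i,\mathsf G_i')_{i\ne j}\big)\ge\lfloor L/9\rfloor-o(1)$.*

*Proof.* See Appendix B. ∎

For linear schemes, rank takes the place of depth. When $S=\{u,v\}$ crosses every exposed set, let $\mathcal B$ be the family of exposed sets that contain $v$. Let $r_{\mathbb F}$ be the dimension of the span of their indicator vectors $\mathbf 1_B\in\mathbb F^V$.

**Theorem 4.2.** *Suppose that there is an exposed set and that $S=\{u,v\}$ crosses every exposed set. Then $\rho_S^{\mathbb F}=1/r_{\mathbb F}$ for every finite field $\mathbb F$. For every $\epsilon$, no linear scheme over $\mathbb F$ has key rate above $\epsilon/r_{\mathbb F}$.*

*Proof.* See Appendix C. ∎

In this setting, all sets in a chain of exposed sets contain the same one of $u$ and $v$. Taking complements if necessary, a longest chain lies in $\mathcal B$. Its indicator vectors are independent, so $\ell\le r_{\mathbb F}\le m-1$. Nonlinear schemes can therefore gain at most a factor $m-1$. This order is attained.

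**Example 4.1.** Let $V=\{u,v,x_1,\dots,x_k\}$, with edges $ux_i$ and $x_iv$ for all $i$. Take $S=\{u,v\}$ and the wiretap sets

$$W_j=\{ux_j\}\cup\{x_iv\mid i\ne j\},\qquad 1\le j\le k.$$

Then $\mathcal B$ consists of the sets $\{v,x_j\}$. So $\ell=1$, and $r_{\mathbb F}=k=m-2$ over every field. For small $\epsilon$ the capacity is at least $\epsilon/9$, while linear schemes achieve at most $\epsilon/(m-2)$. The case $k=2$ is the square of Section II.

**Example 4.2.** The wiretap sets need not overlap. Let the users be the vertices of the $k$-dimensional cube, and let supplier $j$ provide the keys on the edges in direction $j$. One unknown supplier is compromised. For two opposite vertices $u,v$, the family $\mathcal B$ consists of the $k$ facets containing $v$. The growth rate is again at least $1/9$, while the linear growth rate is $1/k$.

## V. Computing the growth rate of a pair

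Assume throughout this section that there is an exposed set and that $S=\{u,v\}$ crosses every exposed set. Given $\mathcal W$ as a list, we can find $\mathcal B$ by computing components, and then find $\ell$ as a longest path in the inclusion order. So Theorem 4.1 approximates $\rho_S$ within a factor of 9 in polynomial time.

If $r_{\mathbb F}=\ell$ for some field, the two theorems give the exact value. This covers the usual threshold model.

**Corollary 5.1.** *If $\mathcal W$ consists of all sets of at most $\theta$ edges, then $\rho_S=1/\ell$, and a linear scheme attains it.*

*Proof.* Let $f(B)$ count the edges that cross $B$. This function is symmetric and submodular, so for $B,B'\in\mathcal B$,

$$f(B\setminus B')+f(B'\setminus B)\le f(B)+f(B')\le2\theta.$$

If both differences were non-empty, one of them would be an exposed set containing neither $u$ nor $v$. Hence $\mathcal B$ is a chain, and $r_{\mathbb F}=\ell$. ∎

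With at most three users, $\mathcal B$ is always a chain. The next result shows that four is the smallest number of users for which linear schemes fall short in this setting.

**Proposition 5.1.** *For the square of Section II, $\rho_S\ge1/(2h(1/3))>0.544$, while $\rho_S^{\mathbb F}=1/2$ for every $\mathbb F$.*

*Proof.* See Appendix D. ∎

## VI. Conclusion

We considered hypergraphical sources whose secrecy capacity is zero because of a leak at an unknown location. For a fresh pairwise key that restores secrecy, the longest chain of exposed cuts determines the growth rate within a factor of 9. The rank of the exposed cuts determines the linear growth rate exactly, and the two rates can differ by a factor linear in the number of users.

We have not determined the best constant, even for the square. The scheme also uses an amount of old key that is exponential in the number of crossing cuts, so the range of $\epsilon$ in Theorem 4.1 may be very small. Helpers and sources of positive capacity are not covered.

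Finally, we do not know whether the lower bound in (4.2) needs the restriction to two components. A test case is a cycle of $3k$ users, where each wiretap set consists of three equally spaced edges and $S$ consists of three equally spaced users. The depth is 2, but it is open whether $\rho_S$ stays bounded away from zero as $k$ grows.

## Appendix A. Proofs of Lemma 4.1 and Proposition 4.1

*Proof of Lemma 4.1.* For $1\le j\le k$, let $\mathsf D_j$ collect the variables of the edges in $E$ that cross $B_j$. Let $\mathsf D_0$ and $\mathsf D_{k+1}$ be empty. For $0\le j\le k$, let $\mathsf T_j$ consist of $\mathsf D_j$, $\mathsf D_{j+1}$ and all variables held by the users in layer $j$, namely $B_{j+1}\setminus B_j$. For an initial part $\mathsf P$ of the discussion, define

$$\Phi(\mathsf P):=\sum_{j=0}^kH(\mathsf T_j\mid\mathsf P)-\sum_{j=1}^kH(\mathsf D_j\mid\mathsf P)-H(\mathsf T_0,\dots,\mathsf T_k\mid\mathsf P).$$

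Before the discussion the variables are independent, so we can count their contributions separately. An edge whose first and last layers are $a$ and $b$ appears in $\mathsf T_j$ for $a\le j\le b$, and in $\mathsf D_j$ for $a<j\le b$. Its coefficient is $(b-a+1)-(b-a)-1=0$. Private randomness also has coefficient zero. The fresh key appears in $s$ of the $\mathsf T_j$ and in no $\mathsf D_j$. Hence the initial value of $\Phi$ is $(s-1)\lfloor n\epsilon\rfloor$.

Suppose that a user in layer $i$ sends the next message $\mathsf M$. Then $I(\mathsf M\wedge\mathsf T_i\mid\mathsf P)=H(\mathsf M\mid\mathsf P)$, and so

$$\Phi(\mathsf P)-\Phi(\mathsf P,\mathsf M)=\sum_{j\ne i}I(\mathsf M\wedge\mathsf T_j\mid\mathsf P)-\sum_{j=1}^kI(\mathsf M\wedge\mathsf D_j\mid\mathsf P).$$

Pair $\mathsf D_j$ with $\mathsf T_{j-1}$ if $j\le i$, and with $\mathsf T_j$ if $j>i$. Each $\mathsf D_j$ is part of its partner, so the difference is non-negative. Thus $\Phi(\mathsf F)\le(s-1)n\epsilon$.

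On the other hand, the chain rule gives

$$\begin{aligned}
\Phi(\mathsf F)&=\sum_{j=1}^k\big[H(\mathsf T_j\mid\mathsf D_j,\mathsf F)-H(\mathsf T_j\mid\mathsf T_0,\dots,\mathsf T_{j-1},\mathsf F)\big]\\
&\ge\sum_{j=1}^kI(\mathsf T_j\wedge\mathsf T_{j-1}\mid\mathsf D_j,\mathsf F)\\
&\ge\sum_{j=1}^k\big[H(\mathsf K\mid\mathsf D_j,\mathsf F)-H(\mathsf K\mid\mathsf T_j,\mathsf F)-H(\mathsf K\mid\mathsf T_{j-1},\mathsf F)\big].
\end{aligned}$$

Since $B_j$ is exposed, (3.1) gives $H(\mathsf K\mid\mathsf D_j,\mathsf F)\ge\log|K|-o(1)$. Every layer contains a user, so Fano's inequality bounds each subtracted term by $1+o(1)\log|K|$. Dividing by $n$ proves the lemma. ∎

The achievability proofs start by giving each side of each exposed cut a long key of its own. Fix a user $u$. For $W\in\mathcal W$, let $B(W)$ be the set of users not connected to $u$ in $(V,E\setminus W)$. It may be empty.

**Lemma A.1 (side keys).** *Suppose that $(V,E\setminus W)$ has at most two components for every $W\in\mathcal W$. Let $\delta>0$ satisfy $\delta|\mathcal W|\le w_e$ for all $e$, and let $\mathbb F$ be any finite field. There is a linear discussion $\mathsf F_0$, not involving the fresh key, that produces the following strings of $\lfloor\delta n/\log|\mathbb F|\rfloor$ symbols for each set $B$ of the form $B(W)$:*

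- *a string $\mathsf G_B$ known to all users outside $B$;*
- *if $B\ne\emptyset$, a string $\mathsf G'_B$ known to all users in $B$.*

*For every $W$, the strings of $B(W)$ are jointly uniform given $\mathsf F_0$, $\mathsf X_W$ and the strings of all the other sets.*

*Proof.* For every $W$ and every component $Q$ of $(V,E\setminus W)$, one user in $Q$ draws a uniform string $\mathsf R_{W,Q}$. The string is passed through $Q$ along edges outside $W$. To pass it along $e$, a user in $e$ who knows it announces its sum with an unused segment of $\mathsf X_e$. Each edge is needed at most once for each $W$, so there are enough segments.

Fix $W$. The strings $\mathsf R_{W,Q}$ enter $\mathsf F_0$ only under pads that are used once and are not part of $\mathsf X_W$. They are therefore jointly uniform given $\mathsf F_0$, $\mathsf X_W$ and the strings drawn for the other wiretap sets. Now put

$$\mathsf G_B:=\sum_{W:\,B(W)=B}\mathsf R_{W,V\setminus B},\qquad\mathsf G'_B:=\sum_{W:\,B(W)=B}\mathsf R_{W,B}.$$

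Each string of $B(W)$ has its own $\mathsf R_{W,Q}$ as a summand, and no other string involves these summands. The claim follows. ∎

*Proof of Proposition 4.1.* Apply Lemma 4.1 to a single exposed set. It gives $C(0)=0$, and it gives $C(\epsilon)=0$ for all $\epsilon$ if $S$ does not cross that set.

If no set is exposed, then $B(W)=\emptyset$ for every $W$. The string $\mathsf G_\emptyset$ of Lemma A.1 is then a secret key of positive rate.

Finally, suppose that $S$ crosses every exposed set. The hypergraph with $S$ added as an edge of weight $\epsilon$ has no exposed set. Applying Lemma A.1 to it gives $C(\epsilon)\ge\epsilon/|\mathcal W|$ for small $\epsilon$. ∎

## Appendix B. Proofs of Lemma 4.2 and Theorem 4.1

We use the following standard fact on linear source codes [16]. For fixed $\theta\in[0,1]$ and $\gamma>0$, there are binary matrices with $N$ columns and at most $N(h(\theta)+\gamma)$ rows such that an i.i.d. Bernoulli$(\theta)$ vector can be recovered from its image with error probability $2^{-\Omega(N)}$. Call such a matrix a *$(\theta,\gamma)$-code*.

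*Proof of Lemma 4.2.* All arithmetic on bits is modulo 2.

**Parameters.** Put $p:=1/(k+1)$. Consider $t$ independent uniform samples from $\{0,1,\dots,k\}$, and let $n_j$ be the number of samples equal to $j$. Define

$$q:=\Pr[n_0\text{ odd}]=\frac{1-(1-2p)^t}2,\qquad\eta:=\Pr[n_j\text{ odd}\mid n_0\text{ odd}]\quad(j\ge1).$$

We claim that $t$ can be chosen so that

$$\frac{q\,(1-h(\eta))}{h(q)}>\frac19.\tag{B.1}$$

The function $q/h(q)$ is increasing, by concavity of $h$. If $p\ge0.01$, take $t=1$. Then $q=p$ and $\eta=0$, and the left side of (B.1) is at least $0.01/h(0.01)>0.12$.

If $p<0.01$, take the least $t$ with $q\ge0.04$. Raising $t$ by one raises $q$ by at most $p$, so $q<0.05$. The means of $(-1)^{n_0}$ and $(-1)^{n_j}$ are $(1-2p)^t$, and the mean of their product is $(1-4p)^t$. Since $0\le1-4p\le(1-2p)^2$,

$$\Pr[n_0\text{ and }n_j\text{ odd}]=\frac{1-2(1-2p)^t+(1-4p)^t}4\le q^2.$$

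So $\eta\le q<0.05$. As $h(0.04)<0.243$ and $h(0.05)<0.287$, the left side of (B.1) exceeds $0.04\cdot0.713/0.243>0.117$. This proves the claim.

Fix $\gamma\in(0,q)$ so small that

$$\frac{(q-\gamma)(1-h(\eta)-\gamma)}{h(q)+\gamma}>\frac19.\tag{B.2}$$

Put $N:=\lfloor L/(h(q)+\gamma)\rfloor$ and $N':=\lfloor(q-\gamma)N\rfloor$.

**Step 1: trials.** In one trial, the users take an unused bit $a_j$ of $\mathsf G_j$ and an unused bit $b_j$ of $\mathsf G'_j$ for every $j$. Put $d_j:=a_j+b_j$.

For each pair $i<j$, choose users $x\in B_j\setminus B_i$ and $x'\in B_i\setminus B_j$. They exist because neither set contains the other. Take further unused bits $\alpha_i,\beta_i,\alpha_j,\beta_j$ from $\mathsf G_i,\mathsf G'_i,\mathsf G_j,\mathsf G'_j$ respectively. The following messages are announced:

$$\begin{aligned}
u&:\ a_ia_j+\alpha_i+\alpha_j, &\qquad x&:\ a_ib_j+\alpha_i+\beta_j,\\
x'&:\ b_ia_j+\beta_i+\alpha_j, & v&:\ b_ib_j+\beta_i+\beta_j.
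\end{aligned}\tag{B.3}$$

Each sender knows the bits in its message, and the four messages add up to $d_id_j$. The trial is *kept* if this sum vanishes for every pair, that is, if at most one $d_j$ equals 1. A kept trial has *state* $j$ if $d_j=1$, and state $0$ if all the $d_j$ vanish. The states of the kept trials are independent and uniform on $\{0,\dots,k\}$.

Run $2^ktN$ trials. This uses $k2^ktN$ bits of each string, which determines $c(k)$. The expected number of kept trials is $(k+1)tN\ge2tN$. Arrange the first $tN$ kept trials in $N$ consecutive blocks of $t$ trials.

**Step 2: selecting blocks.** For each block $\nu$, users $u$ and $v$ respectively compute

$$\sigma_\nu:=\sum_{\text{trials in }\nu}\ \sum_{j=1}^ka_j,\qquad\tau_\nu:=t+\sum_{\text{trials in }\nu}\ \sum_{j=1}^kb_j.$$

Then $\pi_\nu:=\sigma_\nu+\tau_\nu$ is the parity of the number of trials in state $0$ in block $\nu$. So $\pi$ is an i.i.d. Bernoulli$(q)$ vector.

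Let $\mathbf M$ be a $(q,\gamma)$-code with $N$ columns, padded with zero rows to have $L$ rows. User $u$ announces $\mathbf M\sigma+\mathsf Y$, and user $v$ announces $\mathbf M\tau+\mathsf Y$. Everyone adds the two messages and decodes $\pi$. The first $N'$ blocks whose decoded parity is 1 are *selected*.

**Step 3: reconciliation.** Let $\mathbf a_j,\mathbf b_j\in\mathbb F_2^{N'}$ list, for each selected block, the sum of the bits $a_j$ and the sum of the bits $b_j$ over that block. The users outside $B_j$ know $\mathbf a_j$, and those in $B_j$ know $\mathbf b_j$.

Let $\mathbf M'$ be an $(\eta,\gamma)$-code with $N'$ columns. User $u$ announces $\mathbf M'\mathbf a_j$ for every $j$. The users in $B_j$ decode $\mathbf a_j+\mathbf b_j$ and so obtain $\mathbf a_j$.

By (B.2), $N'-\operatorname{rank}\mathbf M'\ge L/9$ for large $L$. Choose a matrix $\mathbf M''$ with $\lfloor L/9\rfloor$ rows that are independent modulo the row space of $\mathbf M'$, and set

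$$\mathsf K_j:=\mathbf M''\mathbf a_j.$$

If there are too few kept trials or too few blocks to select, the users stop and set all keys to zero.

**Reliability.** Let $\mathcal E$ be the event that at least $tN$ trials are kept, $\pi$ is decoded correctly, and $\pi$ has at least $N'$ ones. By the Chernoff bound and the choice of $\mathbf M$, we have $\Pr[\mathcal E]=1-2^{-\Omega(L)}$. The event $\mathcal E$ is determined by the values $d_i$ in all the trials.

Given $\pi$, the block sums of $d_j$ over the blocks with $\pi_\nu=1$ are i.i.d. Bernoulli$(\eta)$. So the probability that $\mathcal E$ holds and a decoding in Step 3 fails is $2^{-\Omega(L)}$. The kept trials and selected blocks are public, so $\mathsf K_j$ is a function of $(\mathsf G_j,\mathsf F')$. This proves (a).

**Secrecy.** Fix $j$. Let $\mathsf U_j$ consist of the strings $(\mathsf G_i,\mathsf G'_i)_{i\ne j}$, the values $d_1,\dots,d_k$ in every trial, and all messages of Steps 1 and 2. We claim the following.

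> $(*)$ Consider a trial in one of the blocks whose state is $0$ or $j$. Its bit $a_j$ is uniform given $\mathsf U_j$ and the bits $a_j$ of all the other trials.

To prove this, let the trial lie in block $\nu$, and make three changes:

1. Flip its bits $a_j$ and $b_j$.
2. For every $i\ne j$, add $a_i$ to both masks $\alpha_j,\beta_j$ used in this trial for the pair $\{i,j\}$.
3. Add column $\nu$ of $\mathbf M$ to $\mathsf Y$.

No value $d_i$ changes. In this trial $a_i=b_i$ for every $i\ne j$. So in each message of (B.3) involving $j$, the product and the mask both change by $a_i$, and the message stays the same. Both $\sigma_\nu$ and $\tau_\nu$ are flipped, and the change in $\mathsf Y$ restores the two messages of Step 2.

These changes define a bijection on the equally likely outcomes with a given value of $\mathsf U_j$. It flips the bit $a_j$ of this trial and of no other. This proves $(*)$.

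The event $\mathcal E$ is determined by $\mathsf U_j$. On $\mathcal E$, every selected block contains an odd number of trials in state $0$, and hence at least one. By $(*)$, the vector $\mathbf a_j$ is then uniform given $\mathsf U_j$. So $\mathsf K_j$ is uniform given $(\mathsf U_j,\mathbf M'\mathbf a_j)$. The remaining messages $\mathbf M'\mathbf a_i$, $i\ne j$, are functions of $\mathsf U_j$. Therefore

$$H(\mathsf K_j\mid\mathsf U_j,\mathsf F')\ge\Pr[\mathcal E]\,\lfloor L/9\rfloor=\lfloor L/9\rfloor-o(1),$$

which implies (b). ∎

*Proof of Theorem 4.1.* Suppose that $|S|=2$. If some $(V,E\setminus W)$ had three or more components, one of them would be an exposed set disjoint from $S$. So (4.1) is a special case of (4.2). The upper bound in (4.2) follows from Lemma 4.1 applied to a longest chain.

For the lower bound, fix $u\in S$ as the designated user, and generate the side keys of Lemma A.1 over $\mathbb F_2$. Every non-empty set $B$ of the form $B(W)$ is exposed, so it contains some $v\in S\setminus\{u\}$. Label $B$ by one such $v$ and by the largest length of a chain of exposed sets ending at $B$. As in Mirsky's theorem [17], no set contains another set with the same label. The labels thus divide these sets into at most $(|S|-1)\ell$ classes, each satisfying the hypothesis of Lemma 4.2.

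Give each class its own segment of the fresh key, of length

$$L:=\left\lfloor\frac{n\epsilon}{(|S|-1)\ell}\right\rfloor,$$

and apply Lemma 4.2 to each class. The side keys are long enough when $\epsilon$ is small and $n$ is large. This yields a key $\mathsf K_B$ for each non-empty $B$. If some $B(W)$ is empty, let $\mathsf K_\emptyset$ be the first $\lfloor L/9\rfloor$ bits of $\mathsf G_\emptyset$. Define

$$\mathsf K:=\sum_B\mathsf K_B.$$

User $u$ knows $\mathsf K$, and all users recover it with probability $1-o(1)$.

To check secrecy, fix $W$ and put $B:=B(W)$. Let $\mathsf O$ consist of $\mathsf F_0$, $\mathsf X_W$, the side keys of all sets other than $B$, and the fresh segments of all classes not containing $B$.

If $B=\emptyset$, then $\mathsf O$ determines the whole discussion and all the other summands of $\mathsf K$. By Lemma A.1, $\mathsf K_\emptyset$ is uniform given $\mathsf O$, so (3.1) holds.

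If $B\ne\emptyset$, let $\mathsf F'$ be the discussion of its class. Then $(\mathsf O,\mathsf F')$ determines the whole discussion and, by Lemma 4.2(a), all the other summands. Hence

$$H(\mathsf K\mid\mathsf F,\mathsf X_W)\ge H(\mathsf K_B\mid\mathsf O,\mathsf F').$$

By Lemma A.1, the side keys of $B$ and the fresh segment of its class are jointly independent of $\mathsf O$. So $(\mathsf K_B,\mathsf F')$ is independent of $\mathsf O$ given the other side keys of this class. Lemma 4.2(b) now bounds the right side below by $\lfloor L/9\rfloor-o(1)$. This gives (3.1), and so $C(\epsilon)\ge\epsilon/(9(|S|-1)\ell)$. ∎

## Appendix C. Proof of Theorem 4.2

Write $r:=r_{\mathbb F}$.

**Achievability.** As in Appendix B, every wiretap set leaves at most two components. The non-empty sets $B(W)$ are therefore exactly the members of $\mathcal B$. Generate the side keys of Lemma A.1 over $\mathbb F$.

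From $r$ fresh symbols, $u$ and $v$ form a uniform vector $y$ in the span of $\{\mathbf 1_B\mid B\in\mathcal B\}$. Take unused symbols $g_B$ of $\mathsf G_B$ and $g'_B$ of $\mathsf G'_B$. For every user $i$, users $u$ and $v$ respectively announce

$$y_v-y_i+\sum_{B\in\mathcal B:\,i\notin B}g_B\qquad\text{and}\qquad y_i+\sum_{B\in\mathcal B:\,i\in B}g'_B.$$

User $i$ knows both pads and recovers $y_v$. The key symbol is $y_v$, plus an unused symbol of $\mathsf G_\emptyset$ if that string exists.

The last term gives secrecy when $B(W)=\emptyset$. If $B(W)=B\ne\emptyset$, then $(y,g_B,g'_B)$ is uniform given $\mathsf F_0$, $\mathsf X_W$ and the other side keys. For any $\kappa\in\mathbb F$, the substitution

$$(y,g_B,g'_B)\mapsto(y+\kappa\mathbf 1_B,\ g_B-\kappa,\ g'_B-\kappa)$$

preserves all the announcements above and adds $\kappa$ to the key. So the key symbol is perfectly secret. Repeating with unused symbols achieves rate $\epsilon/r$ for small $\epsilon$.

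**Converse.** Consider a linear scheme with $K=\mathbb F^d$. Let $z$ denote a value of all the variables, and let $z_i$ be the part held by user $i$.

Fix a possible transcript $f$. Let $\mathcal N_i$ be the common kernel of the linear parts of user $i$'s messages along $f$. Given $\mathsf F=f$, the variables are uniform on a coset of

$$\mathcal N:=\{z\mid z_i\in\mathcal N_i\text{ for all }i\in V\}.$$

Given $f$, the probability that the outputs disagree is either zero or at least $1/2$. Each quantity $\log|K|-H(\mathsf K\mid\mathsf F=f,\mathsf X_W)$ is a non-negative integer multiple of $\log|\mathbb F|$. The averages of all these quantities tend to zero. So for large $n$ there is an $f$ for which they all vanish, and we fix such an $f$.

Let $\lambda_i$ be the linear part of user $i$'s output. By agreement, $\lambda_i(z_i)$ has the same value $\lambda(z)$ for all $i$ whenever $z\in\mathcal N$. By secrecy, for each $W$ the map $\lambda$ sends the subspace of $\mathcal N$ vanishing on $W$ onto $\mathbb F^d$.

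Choose $B_1,\dots,B_r\in\mathcal B$ with independent indicator vectors. Since $B_j$ is exposed, there is a linear map $z^j:\mathbb F^d\to\mathcal N$ such that $\lambda(z^j(\kappa))=\kappa$ and $z^j(\kappa)$ vanishes on every edge of $E$ crossing $B_j$. Let $\xi_j(\kappa)$ be the value of the fresh key in $z^j(\kappa)$. We show that the linear map

$$(\kappa_1,\dots,\kappa_r)\mapsto\sum_{j=1}^r\xi_j(\kappa_j)$$

is injective. This gives $rd\le n\epsilon/\log|\mathbb F|$, as required.

Suppose that the sum is zero. Assign to user $i$ the vector

$$z_i:=\sum_{j:\,i\in B_j}\big(z^j(\kappa_j)\big)_i\in\mathcal N_i.$$

These assignments agree on every edge of $E$. Indeed, for each $j$ the edge either lies inside $B_j$, lies outside $B_j$, or has value zero in $z^j(\kappa_j)$. They also agree on the fresh key, because $u$ is assigned zero and $v$ is assigned $\sum_j\xi_j(\kappa_j)=0$. So they define an element of $\mathcal N$, and for every user $i$,

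$$\sum_{j=1}^r\mathbf 1_{B_j}(i)\,\kappa_j=\lambda_i(z_i)=\lambda_u(z_u)=0.$$

The indicator vectors are independent, so every $\kappa_j$ is zero. ∎

## Appendix D. Proof of Proposition 5.1

The linear growth rate is given by Example 4.1 with $k=2$.

For the lower bound, fix a small $\gamma>0$ and generate the side keys. Run Steps 1 and 2 of Appendix B on the whole fresh key, with $k=2$ and $t=1$. Then $q=1/3$, each block is a single trial, and $N=n\epsilon/(h(1/3)+\gamma)-O(1)$.

Once $\pi$ is decoded, $v$ knows $\sigma=\tau+\pi$. Every user knows $\sigma_\nu=a_1+a_2$ for the trials in state $0$. Let $\mathsf K'$ consist of the first $\lfloor(1/3-\gamma)N\rfloor$ of these bits.

User $u$ publishes a uniformly random binary matrix with $N$ columns and $\lfloor(1/3-2\gamma)N\rfloor$ rows. Users $u$ and $v$ apply it to $\sigma$, after replacing the entries in state $0$ by zero. Call the result $\mathsf Y'$.

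With probability $1-2^{-\Omega(N)}$, all of the following hold:

- the event $\mathcal E$ of Appendix B;
- each of the three states occurs at least $(1/3-\gamma)N$ times;
- for $j=1,2$, the columns at the trials in state $j$ form a matrix of full row rank.

This event is determined by $\mathsf U_j$ and the matrix. On it, $(*)$ shows that $(\mathsf K',\mathsf Y')$ is uniform given $\mathsf U_j$ and the matrix. As in the proof of Theorem 4.1, this remains true after further conditioning on $\mathsf F_0$ and on the edges known to wiretapper $j$. It also remains true given the unused parts of the side keys.

Now run the linear scheme of Appendix C with $\mathsf Y'$ as the fresh key and with unused parts of the side keys. It produces a key $\mathsf K''$ half as long as $\mathsf Y'$, up to rounding. On the event above, $(\mathsf K',\mathsf K'')$ is uniform given the view of either wiretapper. The exceptional probability is exponentially small, so (3.1) holds.

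The total key length is $(1/2-2\gamma)N-O(1)$. Letting $\gamma\downarrow0$ gives $\rho_S\ge1/(2h(1/3))$. ∎

## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[2] C. Chan and L. Zheng, "Mutual dependence for secret key agreement," in *Proc. 44th Conf. Information Sciences and Systems*, 2010.

[3] C. Chan, A. Al-Bashabsheh and Q. Zhou, "Incremental and decremental secret key agreement," arXiv:1605.01861, 2016.

[4] C. Chan, "Secret key agreement for hypergraphical sources with limited total discussion," arXiv:1910.01894, 2019.

[5] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

[6] T. Cui, T. Ho and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," arXiv:0911.0467, 2009.

[7] T. Chan and A. Grant, "Mission impossible: Computing the network coding capacity region," arXiv:0802.0030, 2008.

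[8] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, no. 8, 2005.

[9] Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang and D. Zvada, "Key relay and secure network coding: One-shot equivalence and separation on undirected networks," arXiv:2611.16776, 2026.

[10] S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[11] U. Maurer, "Secure multi-party computation made simple," *Discrete Applied Mathematics*, vol. 154, no. 2, 2006.

[12] D. Chaum, "The dining cryptographers problem: Unconditional sender and recipient untraceability," *J. Cryptology*, vol. 1, no. 1, 1988.

[13] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

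[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[15] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[16] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, no. 4, 1982.

[17] L. Mirsky, "A dual of Dilworth's decomposition theorem," *Amer. Math. Monthly*, vol. 78, no. 8, 1971.
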